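# How many Gibbs steps does a Markov random graph require? Sharp bounds for updating beyond concliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conclique-based Gibbs sampler gains speed by updating non-neighboring observations at once. For a Markov random graph on $V$ vertices, one iteration takes about $V$ such steps. We ask how many steps can be saved when neighbors may also be updated at once, provided that the output is close to the full joint distribution from every initial state. We answer this for the centered triad model with fixed, nonnegative dependence parameters, not both zero, that satisfy Dobrushin's condition. With any fixed sequence of blocks, order $V$ steps are necessary, and some sequence attains this order. For vanishing error, not even a fixed percentage of one conclique iteration can be saved. With random blocks chosen independently of the chain, order $\sqrt V$ steps are necessary and sufficient. More precisely, the smallest Hellinger error after $T$ steps has order $\min\{1,\sqrt V/T\}$ for all $T$ up to a small multiple of $V$.

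## 1 Introduction

Simulation from a Markov random field (MRF) is usually based on its full conditional distributions. Kaplan, Kaiser, Lahiri, and Nordman (2020) (hereafter [KKLN]) group the sites into $Q$ *concliques*, or sets of mutual non-neighbors, and redraw a whole conclique in one step. One of their main illustrations is the triad model of Frank and Strauss (1986), whose sites are the $n=\binom V2$ possible edges of a graph. Concliques are then matchings, and an iteration of their conclique-based Gibbs sampler (CGS) has $Q=2\lceil V/2\rceil-1$ steps in place of $n$.

No smaller conclique cover exists, so shortening an iteration further means updating some neighbors together. This changes the stationary distribution. However, two neighboring edges interact with strength only of order $1/V$, and the resulting error might be negligible.

In this paper, we determine how far this idea can be taken for triad models with weak positive dependence. We allow every sampler that repeatedly selects a block of sites, without looking at the chain, and redraws those sites independently from their full conditionals. Error is measured on the entire joint distribution, from the worst initial state.

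The answer depends on whether the blocks are random. For fixed blocks, the conclique number remains a barrier even though concliques are no longer required: vanishing error needs at least $(1-o(1))Q$ steps. For random blocks, a complete and accurate sample can be produced in order $\sqrt V$ steps, which is a vanishing fraction of one CGS iteration. No distribution on the blocks improves this order.

Section 2 describes the model and the samplers. Section 3 gives the method and the main results, and Section 4 offers concluding remarks. Proofs are in the appendices.

### 1.1 Other parallel simulation approaches

Single-site sampling of high-temperature exponential random graphs takes order $V^2\log V$ updates (Bhamidi, Bresler, and Sly 2011). Updating by color classes, and the bias caused by updating all sites together, are discussed by Gonzalez et al. (2011). Bounds on related biases cover Gaussian covariances (Johnson, Saunderson, and Willsky 2013), small sets of coordinates (De Sa, Olukotun, and Ré 2016), and polynomial statistics (Daskalakis, Dikkala, and Jayanti 2018).

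The closest earlier result on the full joint distribution is that of Dai Pra, Scoppola, and Scoppola (2012). For pair interactions under Dobrushin's condition, their synchronous chain has vanishing total variation bias if it changes a fraction $o(n^{-1/2})$ of the sites per step. Here that fraction is $o(1/V)$, less than one conclique. They also give a partly heuristic calculation permitting larger fractions for the Curie–Weiss model. Our bound permits a fraction $o(V^{-1/2})$ and includes triangle interactions. We know of no earlier lower bound of this order that covers all block schedules.

Other methods use operations beyond Gibbs steps. Lee (2023) corrects random block updates by rejection sampling. For high-temperature Ising models, his parallel time is the Frobenius norm of the interaction matrix up to logarithmic factors, and this norm has order $\sqrt V$ for two-star interactions. Liu and Yin (2021) obtain polylogarithmic parallel time under Dobrushin's condition by repeatedly revising a trajectory with the same random numbers. Our lower bounds therefore concern simultaneous Gibbs updating, not parallel computation in general. For a different kind of parallel sampler, Wu (2026) separates divergence measured before and after averaging over random choices.

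## 2 Triad models and update schedules

### 2.1 Model formulation

A site $i=uv$ is a pair of vertices, and its neighborhood $\mathcal N_i$ consists of the $2(V-2)$ other sites containing $u$ or $v$. Let $\psi$ be the logistic function. In the centered triad model of [KKLN], edge $i$ is present with conditional probability $p_i(y)=\psi(h_i(y))$, where

$$
h_i(y)=\operatorname{logit}\kappa+a\sum_{j\in\mathcal N_i}(y_j-\kappa)+b\sum_{w\ne u,v}(y_{uw}y_{vw}-\kappa^2),\qquad a=\frac{\eta_1}{2(V-2)},\quad b=\frac{\eta_2}{V-2}.
$$

We use these formulas for all $y\in[0,1]^n$, and write $\pi$ for the joint distribution on $\{0,1\}^n$. The parameters $\kappa\in(0,1)$, $\eta_1$ and $\eta_2$ are fixed. We consider two conditions.

- **(C1)** $\alpha\equiv(|\eta_1|+2|\eta_2|)/4<1$.
- **(C2)** $\eta_1,\eta_2\ge0$ and $\eta_1+\eta_2>0$.

Both hold for the values $\kappa=0.2$, $\eta_1=\eta_2=0.5$ simulated by [KKLN]. Throughout, $V$ is sufficiently large, and $c,C$ are positive constants that depend only on $(\kappa,\eta_1,\eta_2)$ and may change between occurrences. All $p_i(y)$ lie in $[p_0,1-p_0]$ for such a constant $p_0$.

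### 2.2 Schedules

A *Gibbs step* on a block $S$ of sites replaces the values $y_i$, $i\in S$, by independent Bernoulli$(p_i(y))$ draws, all computed from the state before the step. Call its kernel $K_S$.

A *fixed schedule* is a sequence $S_1,\dots,S_T$ of arbitrary blocks, and its kernel is $K=K_{S_1}\cdots K_{S_T}$. The CGS and the sequential single-site sampler are examples. A *random schedule* draws the whole sequence from any distribution, independently of the initial state and of the Bernoulli randomness. Its kernel is $K=E[K_{S_1}\cdots K_{S_T}]$.

Independence from the chain is needed for the question to be meaningful. Otherwise, a schedule could privately draw a graph from $\pi$ and update the sites that disagree with it, finishing in $O(\log V)$ steps.

Write $d_{TV}$ for total variation distance and $d_H(\mu,\nu)=\{\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2\}^{1/2}$ for Hellinger distance. Let $\mathrm{KL}(\mu)$ be the relative entropy of $\mu$ with respect to $\pi$. Recall that $d_H^2/2\le d_{TV}\le d_H$ and $d_H(\mu,\pi)^2\le \mathrm{KL}(\mu)$. The smallest error attainable in $T$ fixed steps is

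$$
d_{TV}^{\,\rm fix}(T)=\inf_K\ \max_{x\in\{0,1\}^n}d_{TV}(K(x,\cdot),\pi).
$$

Define $d_{TV}^{\,\rm ran}(T)$ and $d_H^{\,\rm ran}(T)$ in the same way, with the infimum over random schedules.

## 3 Gibbs sampling beyond concliques

### 3.1 Method of simulation

The following random-block Gibbs sampler (RGS) starts with large blocks, to forget the initial state, and then shrinks them, to remove bias. Let $\lambda$ and $\tau_0$ be the constants of Proposition 2 in Appendix C, and put $t_0=\max\{4,4/(\lambda\tau_0)\}$.

**RGS Algorithm:**

A. Start from any graph $x$.

B. For $t=1,\dots,T$:

1. Place each site in $S_t$ independently with probability $\tau_t=4/\{\lambda(t+t_0)\}$.
2. Perform one Gibbs step on $S_t$.

### 3.2 Theoretical properties

Our first result concerns all fixed schedules.

**Theorem 1.** *Suppose that (C1) and (C2) hold. Then, for all $T\ge1$,*

$$
1-C\,T/V\ \le\ d_{TV}^{\,\rm fix}(T)\ \le\ C\sqrt{V/T}.
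$$

*Moreover, $d_{TV}^{\,\rm fix}(T)\ge c\varepsilon^2$ whenever $6/\sqrt V\le\varepsilon<1$ and $T\le(1-\varepsilon)Q$.*

Randomization replaces $V$ by its square root.

**Theorem 2.** *Under (C1), the kernel $K$ of the RGS satisfies*

$$
\max_x \mathrm{KL}(K(x,\cdot))\le C\,V/T^2,\qquad \sqrt V\le T\le V.
$$

*If (C2) also holds, there is a constant $c_0>0$ such that, for $1\le T\le c_0V$,*

$$
c\min\{1,\sqrt V/T\}\le d_H^{\,\rm ran}(T)\le C\min\{1,\sqrt V/T\},\qquad d_{TV}^{\,\rm ran}(T)\ge1-C\,T^2/V.
$$

The two scales have a simple informal explanation. If nearly all sites are updated in $T\ll V$ steps, then at least about $V^3/T$ pairs of neighbors receive their last updates together. Each such pair loses covariance of order $1/V$, for a total loss of order $V^2/T$. If the schedule is fixed, a test can sum over just these pairs, and the sum has standard deviation of order $(V^3/T)^{1/2}$. If the schedule is random, the corresponding test sums over all neighboring pairs, and its standard deviation has order $V^{3/2}$. The signal-to-noise ratios are $\sqrt{V/T}$ and $\sqrt V/T$.

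### 3.3 Computational speed

The CGS needs $Q\ge V-1$ steps merely to visit every site. For any fixed $\varepsilon>0$, the RGS produces a graph with total variation error at most $\varepsilon$ in $O(\sqrt V/\varepsilon)$ steps, including burn-in. Its expected number of Bernoulli draws is $n\sum_t\tau_t=O(n\log V)$. The gain is thus in the number of sequential steps, not in the total number of draws. The results are asymptotic, and we have not optimized constants.

The guarantee averages over the blocks, so they should be drawn afresh for each simulated graph. A stored realization is a fixed schedule, to which Theorem 1 applies.

## 4 Concluding remarks

For triad models satisfying (C1) and (C2), the conclique number gives the correct order for the number of steps among all fixed schedules, and its square root gives the correct order among all random schedules. The lower bounds are proved on average over an initial graph drawn from $\pi$. They therefore also limit how quickly one exact sample can be turned into a second, nearly independent one.

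Our arguments do not cover the part of the high-temperature region outside (C1), and the lower bounds do not cover negative dependence. For other weakly dependent MRFs with large neighborhoods, it would be of interest to know when the Frobenius norm of the interactions plays the role of $\sqrt V$.

## Appendix A. Moment bounds for arbitrary schedules

Condition (C1) is assumed in all three appendices. Write $|\cdot|$ for the Euclidean norm, $\tilde y_i=y_i-\kappa$ and $\sigma^2=\kappa(1-\kappa)$. Define

$$
A_{ij}=\frac{\alpha\,1\{j\in\mathcal N_i\}}{2(V-2)},\qquad D=(I-A)^{-1},\qquad F_{ijk}=\frac{1\{i,j,k\text{ form a triangle}\}}V+\frac{1\{j,k\in\mathcal N_i\}}{V^2}.
$$

On $[0,1]^n$ we have $|\partial_jp_i|\le A_{ij}$ and $|\partial_jh_i|\le4A_{ij}$. Both $|\partial_j\partial_kp_i|$ and $|\partial_j\partial_kh_i|$ are at most $CF_{ijk}$.

For fixed $m$, the matrix $D^m-I$ is symmetric and nonnegative, with bounded row sums and entries $O(1/V)$. Its entries for two disjoint edges are $O(V^{-2})$, since by symmetry each row contains $\binom{V-2}2$ equal entries of this type.

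A *run* applies any finite fixed schedule to the fractional initial state $y\equiv\kappa$. List its Bernoulli draws as $Z_1,\dots,Z_N$ in time order, breaking ties arbitrarily, and let $e(r)$ be the site of draw $r$. Each coordinate of a state of the run is either a draw or the constant $\kappa$. A *field* is a variable $h_i(X)$, where $X$ is a state of the run.

For a function $f$ of the draws, let $\delta_s(f)$ be its largest absolute change when $Z_s$ is flipped, and put $\omega_e(f)=\sum_{s:e(s)=e}\delta_s(f)$. For a symmetric set $\mathcal A$ of ordered pairs of neighbors, put $W_{\mathcal A}(y)=\sum_{(i,j)\in\mathcal A}\tilde y_i\tilde y_j$.

Part (a) below adapts the covariance estimate of Föllmer (1982) from Gibbs measures to runs.

**Lemma 1.** *The following hold uniformly over all runs.*

*(a) $|\mathrm{Cov}(f,f')|\le\langle D\omega(f),D\omega(f')\rangle$ and $Ee^{t(f-Ef)}\le e^{t^2|D\omega(f)|^2}$ for all real $t$. Under (C2), any two draws have nonnegative covariance.*

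*(b) Each draw has mean $\kappa+O(1/V)$. Each field has mean $\operatorname{logit}\kappa+O(1/V)$.*

*(c) The joint cumulant of three draws is $O(1/V)$ if they are not all at one site. It is $O(V^{-2})$ if their sites are distinct and do not form a triangle. For a field $f$ and any draw $Z_r$, $\mathrm{cum}(f,f,Z_r)=O(V^{-2})$.*

*(d) For any state $X$, $\mathrm{Var}\,W_{\mathcal A}(X)\le C(|\mathcal A|+V^2)$.*

*Proof.* Given the earlier draws, $Z_r$ is Bernoulli with a probability $P_r$ that depends on at most one earlier draw at each neighboring site. Call these draws the parents of $r$. For distinct parents $s,s'$ of $r$, put $A^*_{rs}=A_{e(r)e(s)}$ and $F^*_{rss'}=CF_{e(r)e(s)e(s')}$. Set all other entries to zero, and let $D^*=\sum_{m\ge0}(A^*)^m$. A chain of parents starting at $r$ is determined by its sequence of sites, so

$$
\sum_{s:e(s)=e}D^*_{rs}\le D_{e(r)e}. \tag{1}
$$

View $f^r=E[f\mid Z_1,\dots,Z_r]$ as a multilinear polynomial. Put $g_r(f)=\partial f^r/\partial z_r$, which depends only on earlier draws, and $\xi_r=Z_r-P_r$. Then

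$$
f-Ef=\sum_r\xi_r\,g_r(f) \tag{2}
$$

is a sum of martingale differences. Also $f^{r-1}(z)=f^r(z,P_r(z))$ for binary $z$. Let $\delta_{ss'}$ denote the largest absolute mixed difference in two distinct draws. Integrating the chain rule gives, for distinct $s,s'<r$,

$$
\begin{aligned}
\delta_s(f^{r-1})&\le\delta_s(f^r)+\delta_r(f^r)A^*_{rs},\\
\delta_{ss'}(f^{r-1})&\le\delta_{ss'}(f^r)+\delta_{sr}(f^r)A^*_{rs'}+\delta_{s'r}(f^r)A^*_{rs}+\delta_r(f^r)F^*_{rss'}.
\end{aligned}
$$

Unroll these inequalities from $r=N$. Each resulting term moves one or two indices along chains of parents. The larger index always moves first, so each chain or pair of chains occurs at most once. Hence

$$
\begin{aligned}
\delta_s(f^r)&\le\gamma_s(f)\equiv\sum_t\delta_t(f)D^*_{ts},\\
\delta_{ss'}(f^r)&\le\sum_{t\ne t'}\Big\{\delta_{tt'}(f)+\sum_m\gamma_m(f)F^*_{mtt'}\Big\}D^*_{ts}D^*_{t's'}.
\end{aligned}\tag{3}
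$$

In particular, $|g_r(f)|\le\gamma_r(f)$, and (1) gives $\sum_{r:e(r)=e}\gamma_r(f)\le(D\omega(f))_e$.

*(a)* The two inequalities follow from (2), by orthogonality and by Hoeffding's lemma. Under (C2), each $P_r$ is nondecreasing. Thus $g_r(f)\ge0$ for nondecreasing $f$, which gives the last claim.

*(b)* By (a), a field has variance $O(1/V)$, and draws at distinct sites have covariance $O(1/V)$. Thus $Eh_i(X)=h_i(EX)+O(1/V)$ and $Ep_i(X)=p_i(EX)+O(1/V)$. Since $|p_i(EX)-\kappa|\le\alpha\max_j|EX_j-\kappa|$, induction over the draws proves the first claim. The second follows.

*(c)* Let $f,f',f''$ be draws or fields at sites $i,i',i''$. Since $DA\le D$, we have $D\omega(f)\le4D_{i\cdot}$ entrywise. From (1) and (3),

$$
\sum_{r:e(r)=e}\ \sum_{s:e(s)=e'}\delta_s(g_r(f))\le C\sum_{j,k,l}D_{ij}F_{jkl}D_{ke}D_{le'}.
$$

Define $[f,f']=\sum_r\xi_r^2g_r(f)g_r(f')$. The product rule and the bound $\delta_s(\xi_r^2)\le2D^*_{rs}$ give

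$$
\begin{aligned}
\omega_e([f,f'])\le{}&2\sum_j(D\omega(f))_j(D\omega(f'))_jD_{je}\\
&+C\sum_{j,k,l}\{D_{ij}(D^2)_{i'k}+D_{i'j}(D^2)_{ik}\}F_{jkl}D_{le}.
\end{aligned}\tag{4}
$$

On multiplying three expansions (2), terms with a unique largest index have mean zero. Therefore

$$
\begin{aligned}
\mathrm{cum}(f,f',f'')={}&\mathrm{Cov}([f,f'],f'')+\mathrm{Cov}([f,f''],f')+\mathrm{Cov}([f',f''],f)\\
&-2\sum_rE\{\xi_r^3g_r(f)g_r(f')g_r(f'')\}.
\end{aligned}
$$

Put $G=D^3$ and $x=G\omega(f)$, and define $x',x''$ likewise. By (a) and (4),

$$
|\mathrm{cum}(f,f',f'')|\le C\sum_jx_jx'_jx''_j+C\sum_{j,k,l}G_{ij}G_{i'k}G_{i''l}(F_{jkl}+F_{klj}+F_{ljk}).
$$

The vector $x$ has bounded sum. Its entries are $O(1/V)$, except for entry $i$ when $f$ is a draw. This bounds the first sum as claimed in each case.

In the second sum, the $V^{-2}$ part of $F$ contributes $O(V^{-2})$. For the triangle part, write each $G$ as $I+(G-I)$. Two sides of a triangle determine the third, so every term containing a factor $G-I$ is $O(V^{-2})$. The remaining term is $O(1/V)$, and it vanishes unless $i,i',i''$ form a triangle.

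*(d)* Let $L_i=\sum_{j:(i,j)\in\mathcal A}\tilde X_j$, a sum of $m_i\le2V$ terms. By (a) and (b), $EL_i^2\le Cm_i$. By (2), $W_{\mathcal A}(X)$ equals a constant plus

$$
2\sum_r\xi_r\sum_ig_r(X_i)\,E[L_i\mid Z_1,\dots,Z_{r-1}]+\sum_{(i,j)\in\mathcal A}[X_i,X_j].
$$

By orthogonality and Minkowski's inequality, the first term has variance at most

$$
C\sum_r\Big\{\sum_i\gamma_r(X_i)\sqrt{m_i}\Big\}^2\le C\,\big|D(\sqrt{m_i})_i\big|^2\le C|\mathcal A|.
$$

For the second term, sum (4) over all $i,i'$ and use $\sum_{j,k}F_{jkl}\le C$. This gives $\omega_e\le C$ for every site $e$, so the variance is $O(V^2)$ by (a). ∎

We obtain a stationary start by beginning a run with $M$ single-site sweeps. As $M\to\infty$, the state after these sweeps converges in law to $\pi$. The bounds do not depend on $M$, so they also hold under $\pi$ and for a schedule started from $\pi$.

## Appendix B. Proofs of the lower bounds

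Condition (C2) is also assumed here. Fix a vertex $v$, and let $\mathcal E_v$ be the set of $V-1$ sites containing it. Put $\beta=\sigma^2(a+b\kappa)$, so that $c/V\le\beta\le1/\{2(V-2)\}$. For $k\in\mathcal E_v$, define

$$
R_k(y)=p_k(y)-\beta\sum_{j\in\mathcal E_v\setminus\{k\}}y_j.
$$

**Lemma 2.** *For any two states $X,X'$ of a run and $k,l\in\mathcal E_v$, the numbers $\epsilon(k,l)=|\mathrm{Cov}(R_k(X),X'_l)|$ satisfy*

$$
\max_{l\ne k}\epsilon(k,l)\le CV^{-3/2},\qquad\sum_{l\in\mathcal E_v}\epsilon(k,l)\le C/V. \tag{5}
$$

*Proof.* Lemma 1(a) gives $\epsilon(k,k)\le C/V$. Write $k=uv$ and

$$
\phi=h_k(X)-\operatorname{logit}\kappa=(a+b\kappa)\sum_{j\in\mathcal N_k}\tilde X_j+b\sum_{w\ne u,v}\tilde X_{uw}\tilde X_{vw}.
$$

Taylor expansion shows that $R_k(X)$ is a constant plus

$$
\beta\sum_{w\ne u,v}\tilde X_{uw}+\sigma^2b\sum_{w\ne u,v}\tilde X_{uw}\tilde X_{vw}+\tfrac12\psi''(\operatorname{logit}\kappa)\phi^2+\rho,\qquad|\rho|\le C|\phi|^3.
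$$

Let $l=vz$ with $z\ne u$. Each of the first three terms has covariance $O(V^{-2})$ with $X'_l$, for the following reasons.

- In the first sum, the term $w=z$ has covariance $O(1/V)$. All other terms involve edges disjoint from $l$ and have covariance $O(V^{-2})$.
- The same two orders hold in the second sum, by Lemma 1 and the identity $\mathrm{Cov}(ff',f'')=\mathrm{cum}(f,f',f'')+Ef\,\mathrm{Cov}(f',f'')+Ef'\,\mathrm{Cov}(f,f'')$.
- This identity and Lemma 1 also give $\mathrm{Cov}(\phi^2,X'_l)=O(V^{-2})$.

Finally, Lemma 1(a) and (b) give $E\rho^2\le CE\phi^6\le CV^{-3}$. The covariance matrix of $X'$ has bounded operator norm, so $\sum_l\mathrm{Cov}(\rho,X'_l)^2\le CV^{-3}$. This bounds each term by $CV^{-3/2}$ and, by Cauchy–Schwarz, bounds the absolute sum over $\mathcal E_v$ by $C/V$. ∎

The next result shows that covariance lost in simultaneous last updates cannot be made up by the rest of the schedule.

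**Proposition 1.** *Apply a fixed schedule to $X_0\sim\pi$, with result $X_T$. Let $\mathcal P$ be the set of ordered pairs of neighbors that are both updated and whose last updates occur in the same step. For every symmetric set $\mathcal A\supseteq\mathcal P$ of ordered neighboring pairs,*

$$
E_\pi W_{\mathcal A}-EW_{\mathcal A}(X_T)\ge c|\mathcal P|/V-C\min\{V,\ |\mathcal A|V^{-3/2}\}.
$$

*Proof.* Consider the run consisting of $M$ single-site sweeps followed by the schedule. Within this proof, number all its steps $t=1,\dots,m$. Fix $v$. On $\mathcal E_v$, let $B$ have zero diagonal and off-diagonal entries $\beta$, and put $H=(I-B)^{-1}$. The row sums of $H$ are at most 2, and the off-diagonal entries of $H^2$ are $O(1/V)$.

For $i\in\mathcal E_v$, define vectors on $\mathcal E_v$ backward in time. Let $\theta^i_m$ be the unit vector at $i$, and set

$$
\zeta^i_t(k)=\theta^i_t(k)\,1\{k\in S_t\},\qquad\theta^i_{t-1}=\theta^i_t-(I-B)\zeta^i_t.
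$$

These vectors are nonnegative, and $H\theta^i_t+\sum_{t'>t}\zeta^i_{t'}=H_{i\cdot}$. Hence

$$
\theta^i_t\le H_{i\cdot},\qquad\sum_t\zeta^i_t\le H_{i\cdot}. \tag{6}
$$

Each backward step reduces the sum of the entries of $\theta^i_t$ by at least half the sum of $\zeta_t^i$. An entry cannot decrease until its site is updated. A complete sweep therefore reduces the sum by at least half, and $\theta^i_0\to0$ as $M\to\infty$.

Put $L^i_t=\langle\theta^i_t,X_t\rangle$. Then $E[L^i_t\mid X_{t-1}]=L^i_{t-1}+\sum_k\zeta^i_t(k)R_k$, where $R_k$, and $p_k$ below, are evaluated at $X_{t-1}$. The law of total covariance gives

$$
\begin{aligned}
\mathrm{Cov}(L^i_t,L^j_t)-\mathrm{Cov}(L^i_{t-1},L^j_{t-1})={}&\sum_k\zeta^i_t(k)\zeta^j_t(k)\,E\{p_k(1-p_k)\}\\
&+\sum_k\zeta^i_t(k)\,\mathrm{Cov}(R_k,L^j_t)+\sum_k\zeta^j_t(k)\,\mathrm{Cov}(R_k,L^i_{t-1}).
\end{aligned}
$$

Here $E\{p_k(1-p_k)\}=\sigma^2+O(1/V)$ by Lemma 1. Direct expansion also gives the energy identity familiar from Jacobi iteration,

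$$
\langle\zeta^i_t,\zeta^j_t\rangle=\langle\theta^i_t,H\theta^j_t\rangle-\langle\theta^i_{t-1},H\theta^j_{t-1}\rangle-\langle\zeta^i_t,B\zeta^j_t\rangle.
$$

Sum over $t$, noting that the initial state of the run is constant. For $i\ne j$ in $\mathcal E_v$,

$$
\mathrm{Cov}(X_m(i),X_m(j))=\sigma^2H_{ij}-\sigma^2\langle\theta^i_0,H\theta^j_0\rangle-\sigma^2\sum_t\langle\zeta^i_t,B\zeta^j_t\rangle+\mathrm{err}_{ij}, \tag{7}
$$

where, for arrays $\epsilon_t$ satisfying (5),

$$
|\mathrm{err}_{ij}|\le\sum_{t,k,l}\{\zeta^i_t(k)H_{jl}+\zeta^j_t(k)H_{il}\}\,\epsilon_t(k,l).
$$

Using (5) and (6), we obtain

$$
|\mathrm{err}_{ij}|\le C(H^2)_{ij}/V+CV^{-3/2}\le CV^{-3/2},\qquad\sum_{i\ne j}|\mathrm{err}_{ij}|\le C.
$$

Every term $\langle\zeta^i_t,B\zeta^j_t\rangle$ is nonnegative, and it is zero for a single-site step. It is at least $\beta$ if $t$ is the last update of both $i$ and $j$, because then $\zeta^i_t(i)\ge1$ and $\zeta^j_t(j)\ge1$.

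Apply (7) once to the sweeps alone and once to the whole run, subtract, and let $M\to\infty$. Then sum over $\mathcal A$, noting that each neighboring pair lies in exactly one of the $V$ sets $\mathcal E_v$. This proves the claim with covariances in place of the moments $E\tilde X_i\tilde X_j$. By Lemma 1(b), the two differ by $O(V^{-2})$ per pair. Since $|\mathcal A|\le V^3$, this fits within the stated error. ∎

**Lemma 3.** *Let $\nu$ be a mixture of laws $\nu_S$, and let $\nu_0$ be another law. Suppose a statistic $\Phi$ has mean zero under $\nu_0$, mean at least $m>0$ under every $\nu_S$, and variance at most 1 under $\nu_0$ and every $\nu_S$. Then*

$$
d_{TV}(\nu,\nu_0)\ge1-8/m^2,\qquad d_H(\nu,\nu_0)^2\ge\min\{1,m^2\}/40.
$$

*Proof.* The first bound is Chebyshev's inequality for the event $\{\Phi>m/2\}$. For the second, we may assume $m\le1$. Put $L=1/m$, $f=\min\{\Phi,2L\}$ and $m_S=\min\{E_S\Phi,L\}\ge m$.

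We have $f\ge m_S+\min\{\Phi-E_S\Phi,L\}$ and $(z-L)_+\le z^2/(4L)$. Thus $E_Sf\ge m_S-m/4\ge3m_S/4$. Also $|f|\le2m_S+|\Phi-E_S\Phi|$, so $E_Sf^2\le8m_S^2+2\le10Lm_S$. Under $\nu_0$, we have $E_0f\le0$ and $E_0f^2\le1$. If $\bar m\ge m$ is the mixture average of $m_S$, Cauchy–Schwarz gives

$$
(3\bar m/4)^2\le(E_\nu f-E_0f)^2\le2d_H^2\,(E_\nu f^2+E_0f^2)\le22L\bar m\,d_H^2.\qquad∎
$$

*Proof of the lower bounds in Theorems 1 and 2.* Let $\nu$ be the law of $(X_0,X_T)$ with $X_0\sim\pi$, and let $\nu_0=\pi\otimes\pi$. Both $d_{TV}(\nu,\nu_0)$ and $d_H(\nu,\nu_0)^2$ are averages, over $x\sim\pi$, of the corresponding errors from $x$. It therefore suffices to bound them. Use the statistic

$$
\Phi(x,y)=\frac{E_\pi W_{\mathcal A}-W_{\mathcal A}(y)}{(|\mathcal A|+V^2)^{1/2}}+\frac1V\sum_i(x_i-E_\pi y_i)\,\tilde y_i.
$$

It has mean zero under $\nu_0$. Its first term has bounded variance under $\nu_0$ and under each fixed schedule, by Lemma 1(d). Under a fixed schedule, the second term has $\omega_e\le2/V$, so its variance is bounded. Under $\nu_0$, the variance of the second term is

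$$
V^{-2}\sum_{i,j}\mathrm{Cov}_\pi(y_i,y_j)\,E_\pi(\tilde y_i\tilde y_j)\le CV^{-2}(V^2+V^3\cdot V^{-2}+V^4\cdot V^{-4})\le C.
$$

Thus a constant multiple of $\Phi$ meets the variance conditions of Lemma 3.

Fix a schedule, and let $U$ be the number of sites it never updates. By nonnegative correlation, the second term of $\Phi$ has mean at least $cU/V$. This exceeds $c\sqrt V$ when $U>V^{3/2}$.

Suppose instead that $U\le V^{3/2}$. Let $d_{vt}$ count the sites of $\mathcal E_v$ last updated at step $t$. Then $\sum_{v,t}d_{vt}=2(n-U)\ge V(V-3\sqrt V)$. Put $\Theta=(V-3\sqrt V)/T-1$. If $\Theta>0$, Cauchy–Schwarz gives

$$
|\mathcal P|=\sum_{v,t}d_{vt}(d_{vt}-1)\ge\Theta V^2/2. \tag{8}
$$

Note that $\Theta\le V$, and that $\Theta\ge V/(2T)$ when $T\le V/4$.

*Fixed schedules.* Take $\mathcal A=\mathcal P$. In both cases for $U$, Proposition 1 and (8) give

$$
E\Phi\ge\frac{c|\mathcal P|}{V(|\mathcal P|+V^2)^{1/2}}+\frac{cU}V\ge c\min\{\Theta,\sqrt\Theta\}.
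$$

For $T\le V/4$, Lemma 3 yields $d_{TV}\ge1-CT/V$, and this bound is trivial for larger $T$. If $T\le(1-\varepsilon)Q$ and $\varepsilon\ge6/\sqrt V$, then $\Theta\ge\varepsilon/2$ because $Q\le V$. Lemma 3 then yields $d_{TV}\ge d_H^2/2\ge c\varepsilon^2$.

*Random schedules.* Take $\mathcal A$ to be all $V(V-1)(V-2)$ ordered neighboring pairs, so that $\Phi$ does not depend on the schedule. If $T\le c_0V$ with $c_0$ small, every realization of the schedule satisfies

$$
E\Phi\ge c|\mathcal P|V^{-5/2}+cU/V-CV^{-1/2}\ge c\sqrt V/T.
$$

Lemma 3 gives both lower bounds of Theorem 2. ∎

## Appendix C. Proofs of the upper bounds

Let $\mathrm{kl}(q,p)$ be the relative entropy between Bernoulli laws. We use Theorem 2 of Marton (2019), in the following form. Suppose all single-site conditional probabilities of $\pi$ are at least $p_0$, and that flipping site $j$ changes $p_i$ by at most $A_{ij}$, where $A$ has operator norm $\alpha<1$. Then every law $\mu$ satisfies

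$$
\lambda_0\,\mathrm{KL}(\mu)\le\sum_iE_\mu\,\mathrm{kl}\big(\mu(Y_i=1\mid Y_{-i}),\,p_i(Y)\big),\qquad\lambda_0=p_0(1-\alpha)^2/2. \tag{9}
$$

These hypotheses hold under (C1).

Identify site vectors with symmetric $V\times V$ matrices having zero diagonal, and write $\|\cdot\|$ for the operator norm. Let $J$ be the adjacency matrix of the complete graph. Put $\mathcal L_y(z)=z(aJ+by)+(aJ+by)z$, with the diagonal discarded. For $x,y\in[0,1]^n$, we have off the diagonal

$$
h(x)-h(y)=\mathcal L_y(x-y)+b(x-y)^2=\mathcal L_{(x+y)/2}(x-y),\qquad|\mathcal L_y(z)|\le C\|z\|. \tag{10}
$$

The last inequality holds because $aJ+by$ has bounded Frobenius norm.

**Lemma 4.** *For every law $\mu$, $E_\mu\|Y-p(Y)\|^2\le C\{V+\mathrm{KL}(\mu)\}$.*

*Proof.* Since $p(\kappa J)=\kappa J$, (10) gives $\|y-p(y)\|\le C\|y-\kappa J\|$. For a unit vector $z\in\mathbb R^V$, Lemma 1(a) and (b) show that $z^{\mathsf T}(Y-\kappa J)z$ has bounded mean and bounded sub-Gaussian constant under $\pi$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^V$ points. Hence $E_\pi\exp(c\|Y-\kappa J\|^2)\le2\cdot9^V$. Now use $E_\mu f\le\mathrm{KL}(\mu)+\log E_\pi e^f$. ∎

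**Proposition 2.** *There are constants $\lambda,\tau_0\in(0,1/2]$ with the following property. If $S$ contains each site independently with probability $\tau\le\tau_0$, then every law $\mu$ satisfies*

$$
E\,\mathrm{KL}(\mu K_S)\le(1-\lambda\tau)\,\mathrm{KL}(\mu)+C\tau^2V. \tag{11}
$$

*If also $\tau\ge V^{-2}$, then*

$$
\mathrm{KL}(\mu\,EK_S)\le(1-\lambda\tau)\,\mathrm{KL}(\mu)+C\tau^3V. \tag{12}
$$

We differentiate entropy within one step, as Vempala and Wibisono (2019) do for the Langevin algorithm. The extra factor of $\tau$ in (12) comes from conditioning on the end of the step. This is a discrete counterpart of an idea of Mou et al. (2022).

*Proof.* Put $\Lambda=V+\mathrm{KL}(\mu)$. Let $X\sim\mu$, and let $Y$ result from one step whose block $S$ has inclusion probability $s\in(0,\tau]$. Put $\Delta=X-Y$ and $\chi=X-p(X)$. Given $X$, the coordinates of $\Delta$ are independent, have mean $s\chi$, and are each nonzero with probability at most $s$.

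*Step 1: changes in the conditionals.* Given $X$, the difference $h_i(X)-h_i(Y)$ is a sum of $V-2$ independent terms, one for each third vertex. Each term is $O(1/V)$ and is nonzero with probability at most $2s$. Its variance is thus $O(s/V)$ and its fourth central moment is $O(s^2/V^2+s/V^3)$. The vector of means is $h(X)-h(X-s\chi)$. It has bounded entries and, by (10), Euclidean norm at most $Cs\|\chi\|$. Lemma 4 now gives

$$
\mathcal D\equiv E|p(X)-p(Y)|^2\le C(sV+s^2\Lambda),\qquad\sum_iE\{h_i(X)-h_i(Y)\}^4\le C(s^2\Lambda+s/V).
$$

Given $X$, an off-diagonal entry $(\Delta^2)_i$ of the matrix square has variance at most $Vs^2$ and mean $s^2(\chi^2)_i$. The Frobenius norm of $\chi^2$ is at most $V\|\chi\|$, so $b^2\sum_iE\{(\Delta^2)_i\}^2\le Cs^2\Lambda$. By (10) and Taylor expansion, when $\tau\ge V^{-2}$,

$$
p_i(X)-p_i(Y)=\psi'(h_i(Y))\,\mathcal L_Y(\Delta)_i+\rho_i,\qquad E|\rho|^2\le C\tau^2\Lambda. \tag{13}
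$$

*Step 2: proof of (11).* Let $\bar k(s)=E\,\mathrm{KL}(\mu K_S)$. Differentiating the product law of $S$ gives

$$
(1-s)\bar k'(s)=\sum_iE\{\mathrm{KL}(\mu K_{S\cup\{i\}})-\mathrm{KL}(\mu K_S)\}.
$$

The two laws in each summand have the same marginal for $Y_{-i}$. Their conditional success probabilities at $i$ are $E[p_i(X)\mid Y_{-i},S]$ and $P(Y_i=1\mid Y_{-i},S)$. Note that $\mathrm{kl}(r,p)\le C(r-p)^2$ for $p\in[p_0,1-p_0]$. The chain rule for entropy, Jensen's inequality and (9) therefore give

$$
(1-s)\bar k'(s)\le C\mathcal D-\lambda_0\bar k(s).
$$

Hence $\bar k(\tau)\le e^{-\lambda_0\tau}\mathrm{KL}(\mu)+C\tau^2V+C\tau^3\Lambda$. This proves (11) for small $\lambda$ and $\tau_0$.

*Step 3: entropy of the averaged law.* Let $k(s)$ be the relative entropy of the unconditional law of $Y$. It is continuous at 0, and the law has full support for $s>0$. Put

$$
q_i=P(Y_i=1\mid Y_{-i}),\qquad q_i^0=P(X_i=1\mid Y_{-i}),\qquad r_i=E[p_i(X)\mid Y_{-i}],
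$$

so that $q_i=(1-s)q_i^0+sr_i$. For a fixed function $f$ with discrete derivatives $\partial_if$,

$$
\frac d{ds}Ef(Y)=\sum_iE[\partial_if(Y)\{p_i(X)-X_i\}]=\frac1{1-s}\sum_iE[\partial_if(Y)(r_i-q_i)].
$$

Take $f$ to be the log-density of the current law with respect to $\pi$, for which $\partial_if=\operatorname{logit}q_i-\operatorname{logit}p_i(Y)$. We have the identity

$$
(r-q)(\operatorname{logit}q-\operatorname{logit}p)=\mathrm{kl}(r,p)-\mathrm{kl}(r,q)-\mathrm{kl}(q,p).
$$

Write $\mathcal I=\sum_iE\,\mathrm{kl}(q_i,p_i(Y))$ and $\bar\Delta=E[\Delta\mid Y]$. Then

$$
(1-s)k'(s)\le-\mathcal I+C\sum_iE\{r_i-p_i(Y)\}^2\le-\mathcal I+CE\|\bar\Delta\|^2+C\tau^2\Lambda. \tag{14}
$$

For the last inequality, use Jensen's inequality to replace conditioning on $Y_{-i}$ by conditioning on $Y$, and then apply (13) and (10).

*Step 4: the backward mean.* We claim that

$$
E\big|\bar\Delta-s\{p(Y)-Y\}\big|^2\le C(s\mathcal I+s^2\mathcal D). \tag{15}
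$$

Fix $j$ and condition on $Y_{-j}$. Write $p=p_j(Y)$, $q=q_j$ and $\epsilon=E[\,|p_j(X)-p|\mid Y_{-j}]$. Since $s\le1/2$, we have $|q_j^0-p|\le2(|q-p|+\epsilon)$. By Bayes' rule,

$$
\bar\Delta_j=\begin{cases}\dfrac{s\,E[X_j\{1-p_j(X)\}\mid Y_{-j}]}{1-q}=\dfrac{s\{q_j^0(1-p)+O(\epsilon)\}}{1-q},&Y_j=0,\\[3mm]-\dfrac{s\,E[(1-X_j)p_j(X)\mid Y_{-j}]}{q}=-\dfrac{s\{(1-q_j^0)p+O(\epsilon)\}}{q},&Y_j=1.\end{cases}
$$

If $|q-p|\le p_0/2$, the denominators are bounded below, and $|\bar\Delta_j-s(p-Y_j)|\le Cs(|q-p|+\epsilon)$.

If $|q-p|>p_0/2$, use $E[\bar\Delta_j^2\mid Y_{-j}]\le E[\Delta_j^2\mid Y_{-j}]\le s$. The conditional mean square of $\bar\Delta_j-s(p-Y_j)$ is then at most $4s\le Cs(q-p)^2$.

Summing over $j$ and applying Pinsker's and Jensen's inequalities proves (15).

*Step 5: proof of (12).* Lemma 4, applied to the law of $Y$, and (15) give $E\|\bar\Delta\|^2\le Cs^2\{\Lambda+k(s)\}+Cs\mathcal I$. Insert this in (14), and use $\mathcal I\ge\lambda_0k(s)$ from (9). For small $\tau_0$,

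$$
k'(s)\le-\lambda_0k(s)/4+C\tau^2\Lambda.
$$

Thus $k(\tau)\le e^{-\lambda_0\tau/4}\mathrm{KL}(\mu)+C\tau^3\{V+\mathrm{KL}(\mu)\}$. This gives (12) after decreasing $\lambda$ and $\tau_0$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Every initial law has relative entropy at most $n\log(1/p_0)$. Let $k_t$ be the relative entropy after $t$ steps of the RGS, and put $m=t+t_0$. For $t\le V$ we have $V^{-2}\le\tau_t\le\tau_0$. Since $1-4/m\le(1-1/m)^4$, (12) gives

$$
m^4k_t\le(m-1)^4k_{t-1}+CVm.
$$

Hence $k_T\le C(V^2/T^4+V/T^2)$, which is at most $CV/T^2$ for $\sqrt V\le T\le V$. The Hellinger bound in Theorem 2 follows, and it is trivial for $T<\sqrt V$.

For Theorem 1, we may assume $T\ge V$. Begin with $\lfloor T/2\rfloor$ steps that update all sites. Couple two initial states with common uniform variables. The largest probability of disagreement at a site contracts by the factor $\alpha$ in each step. The resulting law from any initial state is therefore within $n\alpha^{\lfloor T/2\rfloor}$, in total variation, of the law $\mu$ obtained from the empty graph.

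Draw the remaining blocks as in the RGS, and apply (11) conditionally on the earlier blocks. The recursion above now holds with $CVm^2$ in place of $CVm$. Starting from $\mu$, the final relative entropy given the blocks thus has mean at most $C(V^2/T^4+V/T)\le CV/T$. Fix a realization of the blocks that meets this bound. Its total variation error from any initial state is at most $n\alpha^{\lfloor T/2\rfloor}+C\sqrt{V/T}\le C\sqrt{V/T}$. ∎
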